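\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\geq{\geqslant}
\renewcommand\leq{\leqslant}
\newcommand\Z{\mathbb Z}
\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\TP{\mathbf{TP}}
\newcommand\val{\mathit{val}}
\newcommand\Dev{\mathit{Dev}}
\newcommand\NE{\mathit{NE}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Nash Equilibria of Min-Cost Reachability Games\\ under a Receding Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Multi-player min-cost reachability games with negative weights may
  have no pure Nash equilibrium, because each player may want someone
  else to end the play. In a turn-based game, a deadline $T$ restores
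  equilibria. We ask what becomes of their costs, divided by $T$, as the
  deadline recedes. We first show that, already in two-player turn-based
  games, these sets of costs can diverge along every arithmetic
  progression, and that their convergence is undecidable. Both facts hold
  for pure and for mixed equilibria. We then consider action-visible
  games, turn-based or concurrent, in which the long-run cost per step
  that each player can secure is constant on the edges of each strongly
  connected component. In these games, the normalised finite costs of pure
  equilibria converge, along the residue classes of a computable period,
  to computable finite unions of rational polytopes, with error
  $O(1/\sqrt T)$. This speed is optimal, even for two players. With at
  least two players, every non-empty finite union of rational polytopes in
  the open negative orthant is such a limit.
\end{abstract}

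\section{Introduction}

Weighted games on graphs describe agents who gain or spend a resource
while they carry out a common job. Brihaye, Dhar, Geeraerts, Haddad and
Monmege~\cite{BDGHM16} use them to model houses that share solar energy.
In their \emph{min-cost reachability (MCR) games}, all players must reach
a target, and each one minimises the sum of his own integer weights on the
way. Turn-based games with non-negative weights have pure Nash
equilibria~\cite{BPS13}, and~\cite{BDGHM16} extends this to games whose
partial sums are bounded from below. The same article shows what goes
wrong otherwise: two players who can both end the game may both prefer to
wait one more round. Its case study escapes the problem because all tasks
must be completed within the $96$ slots of a day.

This remedy applies to every turn-based game: require the target to be
reached within $T$ steps. A designer who uses it would like the prediction
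not to hinge on the exact value of $T$. We therefore ask whether the set
of equilibrium costs per step has a limit as $T$ grows, and what that
limit looks like.

For repeated games, that is, with a single state, such limits are the
subject of the finite-horizon folk theorems~\cite{BK87,GD06,DJ20}.
Marlats~\cite{Mar15} gives a folk theorem for finite-horizon stochastic
games, under assumptions that make the long-run feasible and minmax
payoffs independent of the state and that provide a rich set of
equilibria. In the other direction, Renault and Ziliotto~\cite{RZ20} show
that the equilibrium payoffs of a two-player stochastic game can diverge
as the discount factor tends to one. These results do not tell us what a
deadline does on an arbitrary graph.
\medskip

We begin with a negative answer. Two players in a turn-based game can be
made to run a counter machine on the remaining time. Whether they can
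cooperate then depends on the leading binary digits of $T$. The normalised
costs converge along no arithmetic progression, and convergence is
undecidable, even if mixed strategies are allowed
(Theorem~\ref{thm:diverge}).

This construction needs cycles along which the long-run cost per step that
a player can secure, his \emph{rate}, keeps changing. Our main result is
that, for pure equilibria of action-visible games, nothing else can
prevent convergence, apart from periodicity. If the rates are constant on
the edges of each strongly connected component, the normalised finite
costs converge along residue classes to computable finite unions of
rational polytopes, with error $O(1/\sqrt T)$
(Theorem~\ref{thm:converge}). Our transitions are deterministic, but we
need no assumption of connectivity, dimension or richness. The theorem
covers every turn-based game with at least two players in which each
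player can force the target from every vertex, such as the waiting game
above.
\medskip

To prove it, we model equilibria as runs of vector addition systems, and
we give a quantitative form of Lambert's iteration lemma~\cite{Lam92} for
these systems. We finish by showing that the conclusion is sharp. Unlike
the convex sets of the folk theorems, the limit can be any non-empty
finite union of rational polytopes in the open negative orthant
(Proposition~\ref{prop:shape}), and the error can be of order $1/\sqrt T$
with two players (Proposition~\ref{prop:speed}). Square-root speeds are
also known for discounted repeated games~\cite{HT16}.

\section{Theoretical background}

We use the games of~\cite{BDGHM16}. An MCR game $G$ with players
$1,\ldots,N$ has a finite directed graph $(V,E)$, a set of targets, an
initial vertex $v_0$ that is not a target, and weights
$\omega_i\colon E\to\Z$. We let $W\geq1$ bound their absolute values. At
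each non-target vertex, every player picks an action from a finite
non-empty set, which may depend on the vertex, and the vector of actions
selects an outgoing edge. Plays stop at the first target, so we give
targets no outgoing edges. We write $\TP_i(\pi)$ for the sum of the
weights $\omega_i$ along a finite path $\pi$.

\emph{All our games are action-visible}: the vectors of actions at a
vertex are in bijection with its outgoing edges. This includes the
\emph{turn-based} games, in which only the owner of a vertex has a choice.
Strategies may depend on the whole history. They are pure unless we say
otherwise.

In the game $G_T$ with \emph{deadline} $T$, player $i$ pays $\TP_i(\pi)$
if the play $\pi$ reaches a target within $T$ steps, and $+\infty$ if it
does not. A profile of strategies is a \emph{Nash equilibrium} if no
player can lower his cost by changing his own strategy. We let
$\NE_T\subseteq\Z^N$ be the set of finite cost vectors of pure equilibria
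of $G_T$. If $G$ is turn-based, backward induction gives an equilibrium of
$G_T$, so $\NE_T$ is non-empty as soon as one player can force a target
within $T$ steps. We use the supremum norm throughout, and sets converge
in the Hausdorff distance.

\subsection{Characterising outcomes under a deadline}

For an edge $e=(v,v')$, let $\Dev_i(e)$ be the set of successors of $v$
that player $i$ can produce when the others play their part of $e$. It
contains $v'$. Put $\val_i^k=0$ on targets for all $k$, and
$\val_i^0=+\infty$ elsewhere. For $k\geq1$ and a non-target vertex $v$,
let
\[
  \theta_i^k(v,v')=\min_{u\in\Dev_i(v,v')}
     \bigl(\omega_i(v,u)+\val_i^{k-1}(u)\bigr),
  \qquad
  \val_i^k(v)=\max_{(v,v')\in E}\theta_i^k(v,v').
\]
This is value iteration in the game of player $i$ against the coalition of
the others. The sequence $\val_i^k(v)$ is non-increasing in $k$, and its
limit is the \emph{value} of $v$ for player $i$~\cite{BGHM15}. The next
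lemma is the usual characterisation by retaliation
\cite[Theorem~2]{BDGHM16}, adapted to a deadline.

\begin{lemma}\label{lem:outcome}
  A path $v_0\cdots v_n$ that ends in a target, with $n\leq T$, is the
  outcome of an equilibrium of $G_T$ if and only if
  \begin{equation}\label{eq:outcome}
    \TP_i(v_\ell\cdots v_n)\leq\theta_i^{T-\ell}(v_\ell,v_{\ell+1})
    \qquad\text{for all players $i$ and all $\ell<n$.}
  \end{equation}
\end{lemma}
\begin{proof}
  Consider a vertex $u$ with $k$ steps left. By induction on $k$, player
  $i$ has a reply of cost at most $\val_i^k(u)$ to any pure strategies of
  the others. Likewise, the others can make him pay at least
  $\val_i^k(u)$, by always playing their part of an edge that attains the
  maximum. If~\eqref{eq:outcome} fails, player $i$ thus gains by following
  the path up to $v_\ell$, moving to a vertex $u$ that attains the
  minimum, and replying as above. If~\eqref{eq:outcome} holds, let
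  everybody follow the path. The first edge off the path identifies the
  deviator, and the others then hold him to $\val_i^k$. No deviation is
  profitable.
\end{proof}

\subsection{Limits do not always exist\ldots}

We first look at two small games.

\begin{example}\label{ex:wait}
  In \cite[Example~3]{BDGHM16}, two players alternate. Each may pass the
  turn or move to the target, and either move has weight $0$ for the mover
  and $-1$ for the other player. This game has no pure equilibrium. In
  $G_T$, a player with at least three steps left prefers to pass, and to
  stop at his next turn. Equilibrium outcomes therefore have length at
  least $T-1$, and $\NE_T/T$ converges to $\{(-\frac12,-\frac12)\}$.
\end{example}

\begin{example}\label{ex:parity}
  Let player $1$ own all vertices. He can go to a vertex $x$ in one step,
  or to a vertex $y$ in two steps. Each of $x$ and $y$ has an edge to the
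  target and lies on its own cycle of length two. These cycles have total
  weights $(-1,-1)$ and $(-1,0)$ respectively, and all other weights are
  zero. Player $1$ strictly prefers $x$ when $T$ is even, and is
  indifferent when $T$ is odd. The limit is $\{(-\frac12,-\frac12)\}$
  along even deadlines, and it also contains $(-\frac12,0)$ along odd
  ones.
\end{example}

The best we can hope for is thus convergence along residue classes. Even
this fails in general.

\begin{theorem}\label{thm:diverge}
  From a two-counter machine $M$, one can compute a two-player turn-based
  MCR game for which there is a set $S\subseteq\N$ such that, for all
  $T\geq3$,
  \[
    \NE_T/T=\begin{cases}
      \{(0,-2),(-2,-2)\}&\text{if }T\in S,\\
      \{(0,-2)\}&\text{otherwise,}
    \end{cases}
  \]
  and the expected cost vector of every mixed equilibrium of $G_T$ lies in
  the convex hull of $\NE_T$. If $M$ does not halt from empty counters,
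  then $S=\emptyset$. If it does, there is an integer $n\geq2$ such that
  $S$ consists of the integers in
  $\bigcup_{h\geq0}\,[2^hn,\,2^h(n+1))$.
\end{theorem}

When $M$ halts, both $S$ and its complement contain arbitrarily long
intervals, so the normalised costs converge along no arithmetic
progression. When it does not, they are constant. Convergence is therefore
undecidable, for pure and for mixed equilibria. So is the existence of a
deadline under which player $1$ has a negative equilibrium cost.

The proof has two steps. We first turn $M$ into rules that act on a
decreasing integer, using the prime-power encoding of Minsky and
Conway~\cite{Min67,Con72}. We then make the players check these rules on
the remaining time. The idea of testing an equality through two players
with opposite interests comes from Ummels and Wojtczak~\cite{UW11}.

Let $q_0$ and $q_{\rm halt}$ be the initial and halting states of $M$. We
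may assume that $M$ loops forever unless both counters are initially zero,
and that it empties them before halting. We name the counters by the
primes $r\in\{2,3\}$, and add two states $\mathsf{start}$ and
$\mathsf{end}$. The \emph{rules} are as follows, with $j$ ranging
over~$\N$:
\begin{itemize}
\item $(\mathsf{start},6+2j)\to(\mathsf{start},3+j)$ and
  $(\mathsf{start},7+2j)\to(\mathsf{start},3+j)$;
\item $(\mathsf{start},7+7j)\to(q_0,1+j)$;
\item $(q,7+7j)\to(q',r+rj)$, if $q$ increments $r$ and goes to $q'$;
\item $(q,7b+7rj)\to(q',b+rj)$ for each $0<b<r$, and
  $(q,7r+7rj)\to(q'',1+j)$, if $q$ goes to $q'$ when $r$ is zero, and
  otherwise decrements $r$ and goes to $q''$;
\item $(q_{\rm halt},5)\to(\mathsf{end},0)$.
\end{itemize}
Let $S$ be the set of all $T$ such that
$(\mathsf{start},T)\to^*(\mathsf{end},0)$.

The rules that come from instructions treat the exponents of $2$ and $3$
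as the counters of $M$. They lower the exponent of $7$ by one, and leave
the other prime factors unchanged. Hence $(q_0,k)\to^*(\mathsf{end},0)$ if
and only if $M$ halts from empty counters, in $t$ steps say, and
$k=5\cdot7^t$. The first two rules replace any $k\geq6$ by
$\lfloor k/2\rfloor$. So $S$ has the announced form, with
$n=5\cdot7^{t+1}$.

Every rule has the shape $(q,a+jm)\to(q',a'+jm')$, where $a-a'\geq3$, and
either $m>m'$ or $m=m'=0$. We now build the game. Each of its \emph{main}
edges carries an integer \emph{transfer} $u$, and has weight
$(-2-u,-2+u)$.
\begin{itemize}
\item For each state $q\neq\mathsf{end}$ and each $\beta\in\{0,1\}$, there
  are a vertex $A_{q,\beta}$ of player $2$, a vertex $B_{q,\beta}$ of
  player $1$, and a main edge from the first to the second with transfer
  $\beta$. The initial vertex is $A_{\mathsf{start},0}$. Both
  $A_{\mathsf{end},0}$ and $A_{\mathsf{end},1}$ denote the target.
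\item For each rule leaving $q$ and each $\beta$, this edge is extended,
  by main edges through fresh vertices of player $1$, to a path from
  $A_{q,\beta}$ to $A_{q',1-\beta}$ of total length $a-a'$ and total
  transfer $\beta a-(1-\beta)a'$. If $m>m'$, we attach to one of the fresh
  vertices a new cycle of main edges, of length $m-m'$ and total transfer
  $\beta m-(1-\beta)m'$.
\item For each player $i$ and each $\beta$, there is a vertex
  $Z_{i,\beta}$ of player $i$, with a loop and an edge to the target.
  Every $B_{q,\beta}$ has an edge to $Z_{1,\beta}$, and every non-target
  $A_{q,\beta}$ has an edge to $Z_{2,\beta}$. All edges incident to
  $Z_{1,\beta}$ have weight $(-2-\beta,0)$, and all edges incident to
  $Z_{2,\beta}$ have weight $(0,-2+\beta)$.
\end{itemize}

Suppose that, from $A_{q,\beta}$ with $k\geq3$ steps left, a play reaches
the target by exactly $k$ main edges, of total transfer $y$. The costs of
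this part are $-2k-y$ and $-2k+y$. By leaving for $Z_{2,\beta}$, player
$2$ would at best pay $(-2+\beta)k$. By leaving for $Z_{1,\beta}$ one step
later, player $1$ would at best pay $(-2-\beta)k$. Both bounds are
attained, so
\begin{equation}\label{eq:test}
  \text{neither of these two deviations is profitable}
  \iff y=\beta k .
\end{equation}

\begin{lemma}\label{lem:complete}
  Let $T\geq3$. Then $(0,-2T)\in\NE_T$, and $(-2T,-2T)\in\NE_T$ if
  $T\in S$.
\end{lemma}
\begin{proof}
  For the first vector, player $2$ enters $Z_{2,0}$ at once and leaves at
  the last step. If he moves to $B_{\mathsf{start},0}$ instead, player $1$
  enters $Z_{1,0}$ and stays there forever.

  Now let $T\in S$. For each rule of a derivation, follow the
  corresponding path, with $j$ turns around its cycle. The time left at
  each vertex $A_{q,\beta}$ is the current integer $k$ of the derivation.
  A step from $k$ to $k'$ has transfer $\beta k-(1-\beta)k'$, so the
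  remaining transfer is $\beta k$, by backward induction. In particular,
  the costs are $(-2T,-2T)$. By~\eqref{eq:test}, nobody gains by leaving
  this play for a vertex $Z_{i,\beta}$. Any other deviation is made by
  player $1$, who changes a rule or a number of turns. He has no such
  choice after $q_{\rm halt}$, so he must meet a vertex of player $2$
  before the target. There, player $2$ punishes him by entering a vertex
  $Z_{2,\beta}$ and staying forever.
\end{proof}

\begin{lemma}\label{lem:sound}
  Consider a mixed equilibrium of $G_T$, with $T\geq3$. A play of positive
  probability has costs $(0,-2T)$ or $(-2T,-2T)$, and the latter is
  possible only if $T\in S$.
\end{lemma}
\begin{proof}
  Player $2$ can secure $-2T$, so the deadline is met almost surely and
  both expected costs are finite. We use two standard facts about a
  history of positive probability. First, the conditional expected cost of
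  a player is at most what he can secure from there. Second, all the moves
  that the owner plays there with positive probability give him the same
  conditional expected cost.

  If the first move is to $Z_{2,0}$, player $2$ must use all the time, and
  the costs are $(0,-2T)$. Suppose that the move to
  $B_{\mathsf{start},0}$ has positive probability, and condition on it.
  Both expected costs are then at most $-2T$. The two weights of a main
  edge add up to $-4$, and those of any other edge add up to more. Hence
  every play in the conditional support consists of exactly $T$ main
  edges, and both expected costs equal $-2T$.

  On this support, the sum of the two costs is constant. Whenever the
  owner of a vertex is indifferent between two moves, the other player is
  therefore indifferent too. By induction from the leaves, all plays in
  the support have the same costs. Along any one of them, the actual costs
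  thus equal the conditional expected costs, and~\eqref{eq:test} gives
  $y=\beta k$ at each vertex $A_{q,\beta}$. This also holds at the target,
  where $y=k=0$.

  Consider two consecutive such vertices, with $k$ and $k'$ steps left,
  joined by the path of a rule with $j$ turns around its cycle. Lengths
  and transfers give
  \begin{align*}
    k-k'&=(a+jm)-(a'+jm'),\\
    \beta k-(1-\beta)k'&=\beta(a+jm)-(1-\beta)(a'+jm').
  \end{align*}
  For either value of $\beta$, we get $k=a+jm$ and $k'=a'+jm'$. The play
  thus describes a derivation from $(\mathsf{start},T)$ to
  $(\mathsf{end},0)$.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} together prove
Theorem~\ref{thm:diverge}.

\subsection{Steady rates}

In the game above, the cost per step that a player can secure changes
again and again along a play. To exclude this, we need the asymptotic form
of the thresholds $\theta_i^k$. It is a standard consequence of a theorem
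of Kohlberg~\cite{Koh80}: if $F\colon\R^n\to\R^n$ is piecewise affine and
non-expansive, there are $a,\mu\in\R^n$ with $F(a+t\mu)=a+(t+1)\mu$ for
all $t\geq0$.

\begin{lemma}\label{lem:rates}
  One can compute integers $k_0,p_0\geq1$ and \emph{rates}
  $\mu_i(e)\in\Q\cup\{+\infty\}$ with the following property. If
  $\mu_i(e)=+\infty$, then $\theta_i^k(e)=+\infty$ for all $k$. Otherwise,
  for all $k\geq k_0$, the threshold $\theta_i^k(e)$ is finite and
  $\theta_i^{k+p_0}(e)=\theta_i^k(e)+p_0\mu_i(e)$.
\end{lemma}
\begin{proof}
  Sequences of this form are effectively closed under shifts, addition of
  constants and minima, so it suffices to treat $\val_i^k$. The sets
  $\{v\mid\val_i^k(v)<+\infty\}$ increase with $k$, and each determines
  the next. They are therefore equal to a fixed set $U$ for $k\geq|V|$.
  From then on, the restrictions $x^k$ of $\val_i^k$ to $U$ satisfy
  $x^{k+1}=F(x^k)$. Here $F$ leaves the coordinates of targets unchanged,
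  and each of its other coordinates is a maximum of minima of terms
  $\omega_i(v,u)+x_u$ with $u\in U$. By Kohlberg's theorem and
  non-expansiveness, $x^k-k\mu$ is bounded for some $\mu\in\R^U$.

  For large $k$, only terms with $\mu_u=\mu_v$ can determine $F(x^k)_v$.
  Discard the minima that contain a term with $\mu_u<\mu_v$, and the terms
  with $\mu_u>\mu_v$. This gives a map $F'$ with $x^{k+1}=F'(x^k)$ for
  large $k$, and $F'$ commutes with adding any vector that is constant on
  the level sets of $\mu$. Modulo such vectors, the integer vectors $x^k$
  take finitely many values. So, for some large $k_0$ and some $p_0\geq1$,
  the difference $x^{k+p_0}-x^k$ is the same vector $\delta$ for all
  $k\geq k_0$. Necessarily $\delta=p_0\mu$.

  A suitable pair $(k_0,p_0)$ can be found by enumeration. For each
  candidate, put $\delta=x^{k_0+p_0}-x^{k_0}$ and check that
  $F^\ell(x^{k_0}+j\delta)=x^{k_0+\ell}+j\delta$ for all $j\in\N$ and
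  $0\leq\ell\leq p_0$. This is a sentence of Presburger arithmetic.
\end{proof}

We call $G$ \emph{steady} if $\mu_i(e)=\mu_i(e')$ for every player $i$
whenever the edges $e$ and $e'$ lie inside the same strongly connected
component. The rates may be infinite, and may differ between components.
By Lemma~\ref{lem:rates}, steadiness is decidable.

A game whose values are all finite is steady, since all its rates are
zero. This is the case for a turn-based game with $N\geq2$ in which each
player can force a target from every vertex: both the player and his
opponents can then end the play within $|V|$ steps.
Example~\ref{ex:wait} is of this kind. Example~\ref{ex:parity} is also
steady, so the period in the next statement is needed.

\begin{theorem}\label{thm:converge}
  Let $G$ be a steady action-visible MCR game. One can compute an integer
  $p\geq1$ and finite, possibly empty, unions of rational polytopes
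  $L_0,\ldots,L_{p-1}\subseteq\R^N$ such that, for some constant $C$ and
  all large enough $T$:
  \begin{enumerate}
  \item every point of $\NE_T/T$ is within $C/T$ of a point of
    $L_{T\bmod p}$;
  \item every point of $L_{T\bmod p}$ is within $C/\sqrt T$ of a point of
    $\NE_T/T$.
  \end{enumerate}
\end{theorem}

The next section is devoted to the proof.

\section{Modelling}

The difference between the two sides of~\eqref{eq:outcome} is what player
$i$ would lose by deviating. If we read a play backwards, then, as long as
the rates do not change, this difference behaves like a counter that must
stay non-negative. We make this precise, and then study the large-scale
shape of what such counters can generate.

\subsection{Vector addition systems to generate the equilibria}

A \emph{vector addition system} is a finite set $\mathcal A\subseteq\Z^d$
of \emph{transitions}. A \emph{run} is a finite sequence of vectors of
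$\N^d$ whose consecutive differences belong to $\mathcal A$. We give each
transition an \emph{output} in $\N\times\Z^N$, made of a \emph{duration}
and a \emph{cost}, and we add outputs along runs. An \emph{output set} is
the set of outputs of all runs between two given vectors.

We may freely use finitely many control states. Indeed, after subdividing
transitions to remove loops and parallel transitions, each state can be
represented by a counter, which holds $1$ when the state is current and
$0$ otherwise.

\begin{proposition}\label{prop:model}
  If $G$ is steady, then $\{(T,c)\mid c\in\NE_T\}$ is effectively a finite
  union of output sets.
\end{proposition}
\begin{proof}
  The left-hand side of~\eqref{eq:outcome} is at most $Wk$, where
  $k=T-\ell$. We may thus replace each infinite threshold $\theta_i^k(e)$
  by $Wk$, and each infinite rate by $W$. Let $[k]$ be $k$ if $k<k_0$, and
  otherwise the integer of $[k_0,k_0+p_0)$ congruent to $k$ modulo $p_0$.
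  By Lemma~\ref{lem:rates},
  \[
    p_0\,\theta_i^k(e)=p_0\mu_i(e)\,k+\eta_i(e,[k])
  \]
  for a computable finite table $\eta$ of integers. The numbers
  $p_0\mu_i(e)$ are integers too. Let $D\in\N$ be an upper bound on
  $\eta$.

  Since $G$ is steady, every path splits into at most $2|V|$ non-empty
  \emph{blocks} of consecutive edges with the same vector of rates. Fix
  the sequence $\mu^1,\ldots,\mu^b$ of these vectors, listed from the end
  of the path. There are finitely many such sequences, and we build one
  system for each.

  The system first makes any number of idle steps, with output $(1,0)$,
  which represent the unused time. It then reads a path backwards from a
  target to $v_0$, with output $(1,\omega(e))$ for each edge $e$. All its
  other transitions have output zero. Let $(k,s)$ be the output so far.
  The control state holds the current vertex, the current block and $[k]$,
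  and only edges with rates $\mu^j$ are allowed in block $j$. Put
  \[
    Y_{i,j}=p_0\mu_i^j\,k-p_0s_i+D .
  \]
  Each step changes $Y_{i,j}$ by a constant. Just after an edge $e$ of
  block $j$ has been read, condition~\eqref{eq:outcome} for $e$ says that
  \begin{equation}\label{eq:guard}
    Y_{i,j}\geq D-\eta_i(e,[k])\qquad\text{for all }i,
  \end{equation}
  and the right-hand side is non-negative.

  Before block $j$, the integer $Y_{i,j}$ may be negative. Up to and
  including the first edge of that block, we store it as the difference of
  two counters $Y_{i,j}^+$ and $Y_{i,j}^-$, which start at $D$ and $0$ and
  are only incremented. The system then decrements both together any
  number of times, and never touches $Y_{i,j}^-$ again. For the rest of
  the block, it applies all changes to $Y_{i,j}^+$. For each edge of the
  block, including the first, it tests~\eqref{eq:guard} by subtracting the
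  right-hand side from $Y_{i,j}^+$ and adding it back. After the block, it
  may decrement $Y_{i,j}^+$ freely. A run must finish at $v_0$, after $b$
  blocks, with all these counters at zero.

  In such a run, $Y_{i,j}^-$ is emptied at the start of block $j$. Thus
  $Y_{i,j}^+=Y_{i,j}$ during the block, and~\eqref{eq:guard} holds.
  Conversely, a path that satisfies~\eqref{eq:guard} keeps $Y_{i,j}$
  non-negative during block $j$, and so yields a run.
  Lemma~\ref{lem:outcome} concludes the proof.
\end{proof}

\subsection{From solutions to runs}

We recall the decomposition of runs due to Mayr, Kosaraju and Lambert, in
the form given in~\cite{Lam92,LS15}. A \emph{component} consists of:
\begin{itemize}
\item a set $I\subseteq\{1,\ldots,d\}$ of counters;
\item a finite strongly connected graph with a distinguished \emph{root},
  whose nodes belong to $\N^I$ and whose edges are triples $(c,a,c')$ with
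  $a\in\mathcal A$ and $c'=c+a|_I$;
\item two partial vectors $\mathit{in}$ and $\mathit{out}$ of natural
  numbers, each defined on a superset of $I$ and equal to the root on $I$.
\end{itemize}
A \emph{root cycle} is a closed walk at the root. A \emph{scheme} is a
sequence $C_0a_1C_1\cdots a_nC_n$ of components and transitions. A run
\emph{follows} the scheme if it has the form
\[
  x_0\xrightarrow{w_0}y_0\xrightarrow{a_1}x_1\xrightarrow{w_1}y_1\
  \cdots\ \xrightarrow{a_n}x_n\xrightarrow{w_n}y_n,
\]
where $w_j$ labels a root cycle of $C_j$, the vector $x_j$ extends
$\mathit{in}_j$, and $y_j$ extends $\mathit{out}_j$.

The \emph{characteristic system} of the scheme is a linear system $Az=b$.
Its unknowns are the entries of the $x_j$ and $y_j$ that are not
prescribed by $\mathit{in}_j$ and $\mathit{out}_j$, and a multiplicity
$f_j(e)$ for each edge $e$ of $C_j$. It states that $f_j$ is a
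circulation, that $y_j-x_j$ is the total effect of $f_j$, and that
$x_j=y_{j-1}+a_j$. Every run that follows the scheme gives a solution in
natural numbers. The scheme is \emph{perfect} if:
\begin{itemize}
\item[(P1)] $Az=b$ has a solution $z_0$ in natural numbers, and $Ah=0$ has
  a solution $h_0$ in positive integers. Equivalently, by Dickson's lemma,
  there are natural solutions and every unknown is unbounded on them.
\item[(P2)] Each component has a root cycle $u^+$ that, on the counters
  where $\mathit{in}$ is defined, can be fired from $\mathit{in}$ and
  strictly increases those outside $I$. It also has a root cycle $u^-$
  with the same property for $\mathit{out}$ when it is fired backwards.
\end{itemize}

\begin{theorem}[\cite{Lam92,LS15}]\label{thm:klm}
  Given a vector addition system and two vectors of $\N^d$, one can
  compute finitely many perfect schemes such that the runs from the first
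  vector to the second are exactly the runs that follow one of these
  schemes.
\end{theorem}

Not every solution of a characteristic system comes from a run. Lambert's
iteration lemma produces runs by going far enough in one fixed positive
direction. We need a statement that is uniform in the direction, and that
reaches close to the boundary of the cone of solutions. We keep Lambert's
use of $u^+$ and $u^-$, and cut the rest of the circulation into nearly
equal rounds.

\begin{lemma}\label{lem:realise}
  For every perfect scheme there is an integer $K$ such that, for all
  integers $m\geq1$, every integer solution of $Az=b$ with all its entries
  in $[Km,m^2]$ is given by a run that follows the scheme.
\end{lemma}
\begin{proof}
  The solution provides non-negative vectors $x_j,y_j$ linked by the
  transitions $a_j$, so we can treat each component separately. We drop
  the index $j$. Write $\#w$ for the vector of edge multiplicities of a
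  walk $w$, and fix a root cycle $\gamma$ that uses all edges. We shall
  choose an integer $\lambda\geq1$, and then $K$ large in terms of
  $\lambda$. The constants in $O(\cdot)$ depend on the scheme only.

  For $K$ large, $f-\lambda m(\#u^++\#u^-)-m\,\#\gamma$ is a non-negative
  circulation. Write it as $\sum_c n_c\,\#c$, where $c$ ranges over the
  simple cycles and the $n_c$ are integers in $[0,m^2]$. For
  $1\leq\ell\leq m$, the circulation
  \[
    \#\gamma+\sum_c\Bigl(\Bigl\lfloor\frac{\ell n_c}{m}\Bigr\rfloor
      -\Bigl\lfloor\frac{(\ell-1)n_c}{m}\Bigr\rfloor\Bigr)\#c
  \]
  is positive on all edges. By Euler's theorem, it equals $\#\rho_\ell$
  for a root cycle $\rho_\ell$, whose length is $O(m)$. The root cycle
  \[
    (u^+)^{\lambda m}\;\rho_1\cdots\rho_m\;(u^-)^{\lambda m}
  \]
  has multiplicities $f$, so it leads from $x$ to $y$ over the integers.
  It remains to check that no counter becomes negative. This is clear for
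  the counters in $I$, whose values are given by the nodes.

  Consider a counter outside $I$. If $\mathit{in}$ prescribes its value,
  then by (P2) it stays non-negative along $(u^+)^{\lambda m}$, and
  reaches at least $\lambda m$. Otherwise it starts from at least $Km$ and
  loses $O(\lambda m)$, so the same holds for $K$ large. Arguing backwards
  from $y$, the counter is at least $\lambda m$ at the start of
  $(u^-)^{\lambda m}$, and is non-negative along that part.

  The counter is thus at least $\lambda m$ at both ends of
  $\rho_1\cdots\rho_m$. The effect of $\rho_1\cdots\rho_\ell$ differs by
  $O(1)$ from $\ell/m$ times the effect of $\rho_1\cdots\rho_m$, and each
  $\rho_\ell$ has length $O(m)$. So the counter stays above
  $\lambda m-O(m)$ in between, with a constant that depends on neither
  $\lambda$ nor $K$. It suffices to take $\lambda$ larger than this
  constant.
\end{proof}

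\subsection{Limit of the outputs}

The conic structure of reachability sets is known from the work of
Leroux~\cite{Ler11}. Lemma~\ref{lem:realise} lets us say how densely the
outputs of a given duration fill these cones.

\begin{proposition}\label{prop:limit}
  Fix a perfect scheme, and let $X_T$ be the set of costs of the runs of
  duration $T$ that follow it. Assume that $\|c\|\leq WT$ for all $T$ and
  all $c\in X_T$. One can decide whether $X_T$ is empty for all large $T$.
  If it is not, one can compute a rational polytope $P$ and a residue
  class with the following properties. Outside the class, $X_T$ is empty.
  For large $T$ in the class, every point of $X_T/T$ is within $O(1/T)$ of
  $P$, and every point of $P$ is within $O(1/\sqrt T)$ of $X_T/T$.
\end{proposition}
\begin{proof}
  Up to an additive constant, the output of a run with solution $z$ is
  $(\tau(z),\kappa(z))$, where $\tau$ and $\kappa$ are linear maps with
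  integer coefficients, and those of $\tau$ are non-negative. We extend
  durations and costs to real solutions by the same formula. If $\tau=0$,
  all runs have the same duration, and $X_T$ is eventually empty. Assume
  now that $\tau\neq0$, so that $\tau(h_0)>0$. Let
  \[
    H=\{h\geq0\mid Ah=0,\ \tau(h)=1\},\qquad P=\kappa(H).
  \]
  Then $P$ is a computable non-empty rational polyhedron. Let $T_0$ be the
  duration of $z_0$, and let $g\geq1$ generate the image under $\tau$ of
  the integer kernel of $A$. The durations of the integer solutions of
  $Az=b$ form the class $T_0+g\Z$, and $X_T$ is empty outside it.

  Take a run with solution $z$, duration $T$ and cost $c$. The vector
  $h=z-z_0+\|z_0\|h_0$ is non-negative and satisfies $Ah=0$. Moreover,
  $(\tau(h),\kappa(h))$ differs from $(T,c)$ by a constant vector. Since
  $\|c\|\leq WT$, for large $T$ the point $c/T$ is within $O(1/T)$ of
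  $\kappa(h)/\tau(h)\in P$.

  Conversely, let $h\in H$ and $T\in T_0+g\Z$. The real solutions of
  duration $T$ form an affine space. It contains an integer point, and its
  direction is a rational subspace that does not depend on $T$. Each of
  its points is therefore within a fixed distance $R$ of one of its
  integer points. Put $m=\lceil\sqrt{(\|h\|+1)T}\,\rceil$ and $s=Km+R$,
  and consider the real solution
  \[
    z^*=z_0+s\,h_0+\bigl(T-T_0-s\,\tau(h_0)\bigr)h ,
  \]
  which has duration $T$. For large $T$, its entries lie between $s$ and
  $\|h\|T+O(\sqrt T)$. An integer solution of duration $T$ within distance
  $R$ of $z^*$ then has all its entries in $[Km,m^2]$. By
  Lemma~\ref{lem:realise}, it comes from a run, and the cost of this run
  is $T\kappa(h)+O(\sqrt T)$.

  The constants in the last paragraph depend on $h$ only through an upper
  bound on $\|h\|$. Letting $T$ grow gives $\|\kappa(h)\|\leq W$, so $P$
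  is a polytope. Choose in $H$ a preimage of each vertex of $P$. The
  convex hull of these preimages is bounded and is mapped onto $P$, so the
  estimate is uniform on $P$.
\end{proof}

Theorem~\ref{thm:converge} follows. Apply Theorem~\ref{thm:klm} to each
system of Proposition~\ref{prop:model}. All resulting outputs $(T,c)$
satisfy $c\in\NE_T$, hence $\|c\|\leq WT$, and
Proposition~\ref{prop:limit} applies to each scheme. Let $p$ be a common
multiple of the moduli $g$, and let $L_r$ be the union of the polytopes
whose residue class contains $r$.

The target plays no essential role in this proof. The theorem also holds
for ordinary $T$-stage games on a graph, in which each player pays the
weight of the first $T$ edges. One defines the rates starting from
$\val_i^0=0$, and lets the systems of Proposition~\ref{prop:model} start
at any vertex, without idle steps.

\section{Realisation}

We finally show that neither the shape of the limit nor the speed in
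Theorem~\ref{thm:converge} can be improved. In both constructions, the
game is turn-based and every player can force the target from every
vertex, so all values are finite.

\begin{proposition}\label{prop:shape}
  Let $N\geq2$. Every non-empty finite union $L$ of rational polytopes
  contained in $(-\infty,0)^N$ is the limit of $\NE_T/T$ for some
  turn-based game with finite values.
\end{proposition}
\begin{proof}
  Let $m\geq2$ be a common denominator of the extreme points of the
  polytopes. For each polytope $P$, each extreme point $a$ of $P$ and each
  player $i$, create a vertex $(P,a,i)$ of player $i$. It has an edge of
  weight zero to the target. For each extreme point $a'$ of $P$, it also
  has a path of length $m$ to $(P,a',i+1)$, with players counted modulo
  $N$. The first edge of this path has weight $ma$, and the others have
  weight zero. The initial vertex belongs to player $N$, and has an edge
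  of weight zero to every $(P,a,1)$. No weight is positive.

  A player who stops with more than $Nm$ steps left would gain by
  continuing, and stopping at his next turn. Conversely, for large $T$,
  every play that stops with between $1$ and $Nm$ steps left is an
  equilibrium outcome. Indeed, stopping earlier never helps. A deviator
  who continues with at most $Nm$ steps left can be made to miss the
  deadline. Any other deviation only changes the choice of the next vertex
  $(P,a,i)$, and its owner retaliates by stopping at once.

  The elements of $\NE_T$ are thus the sums of $T/m+O(1)$ vectors $ma$,
  where the points $a$ are chosen freely among the extreme points of a
  single polytope. Hence $\NE_T/T$ converges to $L$.
\end{proof}

For the speed, consider the following game, where the upper weights belong
to the edges that point to the right:
\[
  A\ \underset{(0,0)}{\overset{(-1,1)}{\rightleftarrows}}\
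  B\ \underset{(-1,-1)}{\overset{(-1,-1)}{\rightleftarrows}}\
  C\ \underset{(1,-1)}{\overset{(0,0)}{\rightleftarrows}}\ D .
\]
Player $1$ owns $A$ and $C$, player $2$ owns $B$ and $D$, and the initial
vertex is $B$. Each of the four vertices also has an edge of weight zero
to the target. On each outer cycle, one player pays the other. We call the
two edges between $B$ and $C$ the \emph{middle} edges.

\begin{proposition}\label{prop:speed}
  In this game, the distance from the origin to $\NE_T/T$ is
  $\Theta(1/\sqrt T)$. The origin therefore belongs to every $L_r$, and
  the bound $C/\sqrt T$ of Theorem~\ref{thm:converge} is optimal up to the
  constant.
\end{proposition}
\begin{proof}
  With at least three steps left, the owner of a vertex can secure $-1$:
  player $1$ moves to $B$, or player $2$ moves to $C$, and he stops at his
  next turn. Equilibrium outcomes thus have length at least $T-1$. Take
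  one, with $m$ middle edges, and let $(s_1,s_2)$ be the weight of any of
  its suffixes. A player can always stop, so $s_i\leq0$ at the vertices of
  player $i$. The owners alternate, so $s_i\leq1$ everywhere. As
  $s_1+s_2\geq-2m$, we obtain $-2m-1\leq s_1\leq1$.

  Removing the middle edges and the last edge leaves at most $m+1$
  stretches, each on one outer cycle. Along a stretch, $s_1$ is monotone
  and changes at every second step, so the stretch has at most $4m+5$
  edges. Hence $T-1\leq(m+1)(4m+6)$. The two costs add up to $-2m$, so the
  cost vector has norm at least $m=\Omega(\sqrt T)$.

  For the upper bound, let $j=\lceil\sqrt T\,\rceil$. A \emph{round}
  starts at $B$, turns $j$ times around the left cycle, moves to $C$,
  turns $j$ times around the right cycle, and returns to $B$. It has
  length $4j+2$ and weight $(-2,-2)$, and each of its suffixes costs each
  player at most $j$. For large $T$, write $T-1=(4j+2)n+\ell$ with
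  $j<\ell\leq5j+2$. Play $n$ rounds, then $\ell$ middle edges, and then
  stop. Before the last step, the remaining cost of each player is always
  at most $-1$. No deviation gives less than $-1$ if the other player
  stops at once, and a deviation at the last step misses the deadline.
  This play is therefore an equilibrium outcome, and both its costs equal
  $-(2n+\ell)$, which is $O(\sqrt T)$ in absolute value.
\end{proof}

\end{document}
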